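# Almost Greedy Fictitious Play: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost Greedy Fictitious Play, due to Markakis and Santorinaios, picks each stepsize by minimizing the duality gap over $[\delta,1]$. Their main theorem asserts convergence to an $\mathcal O(\sqrt{\delta/\kappa})$-Nash equilibrium at rate $\mathcal O(1/(\kappa T))$. The constant $\kappa$ is defined there as a supremum but used as an infimum. With the infimum, we prove a stronger bound in a few lines. With the supremum, the theorem is false: the gap can stay above $1/4$ forever, and no tie-breaking rule restores the rate. Since the infimum vanishes in most games, we also prove both asserted orders for generic games, from a random start near equilibrium.

## 1 Introduction

Fictitious Play solves a zero-sum game by repeatedly moving both players toward their current best responses. Its stepsizes are fixed in advance, and it can be very slow. Markakis and Santorinaios [2026], henceforth MS, choose them by line search instead, with a minimum length $\delta$ meant to carry the iterates across ties. They call the method Almost Greedy Fictitious Play (AGFP). In terms of the duality gap $\psi$, their Theorem 1 claims that for small $\delta$ the iterates satisfy

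$$\psi(z_T)=\mathcal O\Big(\frac1{\kappa T}+\sqrt{\frac\delta\kappa}\Big),\tag{1}$$

where $\kappa$ is a constant of the game.

A variation on Rock-Paper-Scissors shows that this claim needs care. For each move, give both players an extra pure strategy that plays it with probability $1/4$ and the move beating it with probability $3/4$. List the new strategies first, break ties lexicographically, and start from Rock. Table 1 shows the run. The steps stay long, so $\delta$ plays no role, and the gap tends to $1/4$.

| $t$ | Stepsize | Duality gap |
|---|---|---|
| 1 | 2/3 | 1/3 |
| 2 | 4/5 | 4/15 |
| 3 | 16/21 | 16/63 |
| 4 | 64/85 | 64/255 |

*Table 1: AGFP in the extended Rock-Paper-Scissors game.*

We therefore ask in what sense (1) holds, and how simply it can be proved.

### 1.1 Contributions

MS define $\kappa$ as the supremum of a ratio, while their proof uses it as a lower bound on that ratio. We settle both readings.

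With the infimum, Theorem 1 proves (1) without the $1/(\kappa T)$ term, for every $\delta$, start and tie-breaking rule. The proof consists of one identity and the intermediate value theorem. It needs no stability lemma, no analysis of ties and no recurrence, and Section 3.1 contains all of it.

With the supremum, as printed, the theorem cannot be proved. Theorem 2 refutes convergence, and Theorem 3 refutes the rate under every tie-breaking rule. Both apply even if the hidden constant depends on the game.

The short proof also shows that the infimum is zero unless the game has a pure equilibrium. As a supplement, Theorem 4 recovers both orders in (1) for generic games. That result is local and probabilistic, and its proof is longer.

### 1.2 Related Work

Fictitious Play is due to Brown [1951], and its convergence in zero-sum games to Robinson [1951]. Daskalakis and Pan [2014] slowed it down on identity matrices by exploiting ties, and our examples share those ingredients. Wang [2025] and Abernethy, Lazarsfeld and Wibisono [2026] obtained slow rates with no ties after the first round. These results concern the classical stepsizes. We know of no analysis of AGFP besides that of MS.

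Three ideas below come from earlier work. Lemma 1 adds a remainder term to the first lemma of MS, and is the discrete form of the Lyapunov computation for Continuous Fictitious Play [Harris, 1998; Hofbauer and Sorin, 2006]. Theorem 3 uses the spiralling near simultaneous ties studied by Sparrow, van Strien and Harris [2008]. Lemma 3 adapts to AGFP the volume preservation that van Strien [2011] found in continuous time.

## 2 Preliminaries

**Notation.** The payoff matrix is $A\in[0,1]^{m\times n}$, normalized as in MS, and the row player maximizes. A profile is a point $z=(x,y)\in\Delta_m\times\Delta_n$, and pure strategies are basis vectors $e_i$. We exclude the trivial games in which every profile is an equilibrium.

**Definition 1 (Duality gap).** The gap of $z=(x,y)$ is
$$\psi(z)=\max_k e_k^\top Ay-\min_l x^\top Ae_l .$$

The gap is convex and piecewise linear, takes values in $[0,1]$, and vanishes exactly at Nash equilibria. A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium, and an $\epsilon$-Nash equilibrium has gap at most $2\epsilon$.

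**Definition 2 (Regret).** At $z$, row $i$ has regret $\max_k e_k^\top Ay-e_i^\top Ay$, and column $j$ has regret $x^\top Ae_j-\min_l x^\top Ae_l$. Best responses are the strategies of regret zero.

## 3 Almost Greedy Fictitious Play

We first recall the algorithm. Lexicographic tie-breaking means picking the smallest index in line 1.

> **Algorithm 1 (AGFP).** Given $z_0$ and $\delta\in(0,1]$, for $t=1,2,\dots$:
> 1. Pick best responses $i,j$ at $z=z_{t-1}$, and write $z(\eta)=(1-\eta)z+\eta(e_i,e_j)$.
> 2. Choose $\eta_t\in[\delta,1]$ minimizing $\psi(z(\eta))$, and set $z_t=z(\eta_t)$.

### 3.1 Convergence Analysis

The analysis rests on a formula for the function that line 2 minimizes.

**Lemma 1 (Gap along a step).** *Let $r(\eta)$ be the sum of the regrets of row $i$ and column $j$ at $z(\eta)$. Then $r$ is continuous and convex on $[0,1]$, and*
$$\psi(z(\eta))=(1-\eta)\psi(z)+r(\eta),\qquad 0\le r(\eta)\le\eta .$$

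*Proof.* Since $i,j$ are best responses at $z$,
$$\psi(z(\eta))-r(\eta)=e_i^\top Ay(\eta)-x(\eta)^\top Ae_j=(1-\eta)\psi(z)+\eta(A_{ij}-A_{ij}).$$
So $r$ inherits continuity and convexity from $\psi$. The upper bound follows from $r(0)=0$ and $r(1)\le1$. ∎

**Definition 3 (Condition-like numbers).** If $z$ is not an equilibrium, some row or column has positive regret. Let $\ell(z)\in(0,1]$ be the smallest positive regret, and put
$$\kappa^{\inf}=\inf_{\psi(z)>0}\frac{\ell(z)}{\psi(z)},\qquad \kappa^{\sup}=\sup_{\psi(z)>0}\frac{\ell(z)}{\psi(z)} .$$

Here $\ell$ is the quantity $\min\{\ell_x,\ell_y\}$ of MS. Their Definition 5 gives $\kappa^{\sup}$, whereas their proof needs $\ell\ge\kappa\psi$, which holds for $\kappa^{\inf}$. If $\kappa^{\inf}=0$, then (1) asserts nothing, so the next theorem covers this reading in full.

**Theorem 1 (Last-iterate convergence).** *Suppose $\kappa=\kappa^{\inf}>0$. For every $\delta$, start and tie-breaking rule,*
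$$\psi(z_T)\le\min\{\delta,1/\kappa\}\le\sqrt{\delta/\kappa}\qquad\text{for all }T\ge1 .$$

*Proof.* Since $\ell\le1$, we have $\psi\le1/\kappa$ everywhere. Let $z=z_{T-1}$. If $\psi(z)=0$, Lemma 1 gives $\psi(z_T)\le\psi(z(\delta))\le\delta$.

Suppose $\psi(z)>0$. For $\eta<1$, Lemma 1 gives $\psi(z(\eta))\ge(1-\eta)\psi(z)>0$. As $r(\eta)$ is a sum of regrets, either $r(\eta)=0$ or
$$r(\eta)\ge\ell(z(\eta))\ge\kappa(1-\eta)\psi(z).$$
Thus the continuous function $r(\eta)/(1-\eta)$ on $[0,1)$ starts at $0$ and takes no value in $(0,\kappa\psi(z))$. It is therefore identically zero. Letting $\eta\to1$ gives $\psi(z(1))=0$, so the line search returns $\psi(z_T)=0$. ∎

The point $z(1)$ in this proof is a pure profile, which shows how restrictive the hypothesis is.

**Corollary 1 (Scope of the infimum).** *A game without a pure equilibrium has $\kappa^{\inf}=0$.*

## 4 Counterexamples

**Failure of convergence.** We now verify the example from the introduction.

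**Theorem 2 (No convergence).** *There is a $6\times6$ game with $1/8\le\kappa^{\sup}\le3$ and a pure start such that, for every $\delta\le2/3$, lexicographic AGFP satisfies*
$$\psi(z_t)=\frac1{4-4^{1-t}}>\frac14\qquad\text{for all }t\ge1 .$$
*Moreover, $\ell(z_t)\ge\psi(z_t)/8$ at every iterate.*

*Proof.* Take indices modulo 3, and define the skew-symmetric matrix $S$ by $Se_k=e_{k+1}-e_{k+2}$. Let $f_k=(e_k+3e_{k+1})/4$. Each player's strategies are $f_0,f_1,f_2,e_0,e_1,e_2$, in this order, and $A_{ab}=(1+a^\top Sb)/2$.

A profile induces two vectors $p,q\in\Delta_3$. Its gap is $(\max Sp+\max Sq)/2$, where $\max$ denotes the largest coordinate. If $p=q$, the best responses of both players are the maximizers of $a^\top Sp$. So the run from $(e_0,e_0)$ stays symmetric, and its gap is $\max Sp$.

The first step goes toward the unique best response $e_1$. Along it, $Sp=(-\eta,1-\eta,2\eta-1)$. Hence $\eta_1=2/3$, and the step ends at $Sp=(-2,1,1)/3$.

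Suppose inductively that $Sp=g\,(1,1,-2)$ in the coordinate order $(k,k+1,k+2)$, with $g>1/4$. The best responses are $f_k,e_k,e_{k+1}$, so $f_k$ is picked. Along the step,
$$Sp=(1-\eta)\,g\,(1,1,-2)+\tfrac\eta4\,(-3,1,2).$$
The first coordinate never exceeds the second. The second strictly decreases and the third strictly increases. The unique minimizer of the gap is therefore their crossing point,
$$\eta=\frac{12g}{12g+1}>\frac34,\qquad\text{with common value}\qquad g'=\frac{4g}{12g+1}>\frac14 .$$
The coordinates sum to zero, so the hypothesis holds again with $k+1$ and $g'$. The formula for $\psi(z_t)$ follows from $4-1/g'=(4-1/g)/4$.

Evaluating the six strategies gives $\ell/\psi=1/8$ at $z_0$ and $\ell/\psi=3/8$ at later iterates. At any profile, a row regret is at most $(\max Sq-\min Sq)/2\le\frac32\max Sq\le3\psi$. The same holds for columns, so $\kappa^{\sup}\le3$. ∎

Thus (1) fails for $\kappa^{\sup}$, and it still fails if $\kappa$ is the infimum over the iterates only. The argument of MS treats each step as either a contraction by $1-\eta_t$ or a step of length $\delta$. Here every step after the first is neither.

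**Failure of the rate.** One might hope that better tie-breaking rescues (1). To rule this out, we describe the line search when the gap is small.

Let $\gamma$ be the smallest positive difference between entries of $A$. For a given step, let $\theta$ be the largest $\eta\in[0,1]$ with $r(\eta)=0$. The *weight* of $z_t$ is $w_t=\prod_{s\le t}(1-\eta_s)$. An intermediate point $z(\eta)$ of step $t$, with $0\le\eta\le\eta_t$, has weight $(1-\eta)w_{t-1}$.

**Lemma 2 (Steps at small gap).**

*(a) If $0<\psi(z_{t-1})<\gamma$, then $\eta_t=\max\{\delta,\theta\}$.*

*(b) If $\psi(z_0)+\delta t\le\gamma$, every point $\zeta$ of weight $w$ on the first $t$ steps satisfies*
$$w\psi(z_0)\le\psi(\zeta)\le w\psi(z_0)+\delta t .$$

*Proof.* (a) By Lemma 1, the gap strictly decreases on $[0,\theta]$. If $\theta<1$, some strategy overtakes $i$ or $j$ at $\theta$, say row $k$. Its lead over $i$ is $(1-\eta)b+\eta c$, where $b\le0$ and $c=A_{kj}-A_{ij}$. The lead becomes positive, so $c>0$, and its slope is $c-b\ge\gamma$. The gap thus has right derivative at least $\gamma-\psi(z_{t-1})>0$ at $\theta$. By convexity, it strictly increases afterwards.

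(b) By induction, each step $s\le t$ starts with gap below $\gamma$. If that gap is positive, (a) gives $r(\eta_s)\le\delta$. If it is zero, then $r(\eta_s)=\psi(z_s)\le r(\delta)\le\delta$. By convexity $r\le\delta$ throughout the step, and Lemma 1 completes the induction. ∎

**Theorem 3 (No rate under any tie-breaking).** *Let $A$ be the $3\times3$ identity, $x_0=(0,0,1)$ and $y_0=(\frac12,\frac12,0)$. Then $0<\kappa^{\sup}\le3$, and every run of AGFP satisfies $\psi(z_T)\ge1/4$ whenever $\delta T^2\le1/2$.*

*Proof.* Here $\gamma=1$ and $\psi=\max y-\min x$. Row regrets are at most $3\max y-1$, and column regrets are at most $1-3\min x$. These bounds are nonnegative and sum to $3\psi$, so $\kappa^{\sup}\le3$.

We show by induction on $t\le T$ that $y_{t,3}=0$ and $x_{t,3}=w_t\ge1-\delta t^2$. Given this at time $t$, we have $w_t\ge1/2$, so all best responses lie in $\{1,2\}$. With $\alpha=|x_{t,1}-x_{t,2}|$ and $\beta=|y_{t,1}-y_{t,2}|$,
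$$\psi(z_t)=\tfrac12(w_t+\alpha+\beta)\ge\tfrac14 .$$
Lemma 2(b) gives $\alpha+\beta\le2\delta t$, and also $\psi(z_t)<1$ when $t<T$.

Consider the next step. If $i\ne j$, the other row in $\{1,2\}$ leads $i$ by $\eta-(1-\eta)\beta$. If $i=j$, the other column leads $j$ by $\eta-(1-\eta)\alpha$. In both cases $\theta\le2\delta t$. Lemma 2(a) gives $\eta_{t+1}\le(2t+1)\delta$, so $w_{t+1}\ge w_t-\eta_{t+1}\ge1-\delta(t+1)^2$. ∎

Fixing a large $T$ and letting $\delta\to0$ contradicts (1), whatever positive constant $\kappa$ is attached to the game.

## 5 Random Initialization

The start in Theorem 3 has ties for both players at once. We now show that near equilibrium, most runs avoid such points for long enough.

**Definition 4 (Regular game).** A game with $m,n\ge2$ is *regular* if it has a unique equilibrium, its rows are distinct with no three collinear, and the same holds for its columns.

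In this section $A$ is regular, ties are broken lexicographically, and $z_0$ is uniform on $D=\{\psi\le\gamma/2\}$. We fix $T\ge1$ with $\delta T\le\gamma/2$. By Lemma 2(b), part (a) then applies almost surely to each of the first $T$ steps that starts at positive weight. Volumes are taken in the affine hull $E$ of $\Delta_m\times\Delta_n$, of dimension $d=m+n-2$. The letter $C$ denotes constants that depend only on $A$.

A step of length $\eta$ changes each regret by at most $2\eta$. Counting rows and columns together, call $z_0$ *clean* if only two strategies have regret at most $4\delta$. Call a later iterate *clean* if at most three do.

Suppose $w_t<w\le w_{t-1}$ for some $t\le T$, and $z_0,\dots,z_{t-1}$ are clean. Then $\zeta(w)$ denotes the point of weight $w$ on step $t$. Otherwise $\zeta(w)$ is undefined and belongs to no set.

**Lemma 3 (Density bound).** *For measurable $B\subseteq E$ and $w\in(0,1]$,*
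$$\Pr[\zeta(w)\in B]\le Cw^{-d}\operatorname{vol}(B).$$

*Proof.* While the pick $v=(e_i,e_j)$ is unchanged, the run follows a line $w\mapsto wu+(1-w)v$ with $u\in E$. Call $(u,v)$ a *leg*. The first leg has $u=z_0$.

*How legs change.* Since $z_0$ is clean, the first step has $\theta\ge\delta$. Unless it reaches weight zero, it ends at a tie of some weight $\omega<1$. By symmetry, say row $k$ ties with $i$, where $c=A_{kj}-A_{ij}>0$. If this iterate is clean, all strategies other than $i,k,j$ have regret above $4\delta$.

If $k<i$, the pick changes to $v'=(e_k,e_j)$ at weight $\omega'=\omega$. If $k>i$, a step of length $\delta$ comes first, and the change occurs at $\omega'=(1-\delta)\omega$. In either case the other regrets still exceed $2\delta$, and $i$ cannot overtake $k$ while the column is $j$. So the next step again has $\theta\ge\delta$, and the description repeats.

*Each change preserves volume.* The two lines meet at weight $\omega'$, and the tie determines $\omega$. Writing $u=(u^x,u^y)$, these facts read
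$$u'=u+\Big(\frac1{\omega'}-1\Big)(v-v'),\qquad \frac1\omega-1=\frac{(e_i-e_k)^\top Au^y}{c}.$$
So $u\mapsto u'$ fixes $u^y$ and adds an affine function of $u^y$ to $u^x$. Its determinant is 1.

*A leg determines its past.* At weight $\omega$, the new line differs from the tie iterate by $(\omega/\omega'-1)(v-v')$, where $0\le\omega/\omega'-1\le2\delta$. This leaves row payoffs unchanged and moves differences of column payoffs by at most $4\delta$. Hence the best responses at that point of $E$ are exactly $i,k$ and $j$. At larger weights, $i$ beats $k$.

It follows that $\omega$ is the largest weight in $[0,1]$ at which $v'$ is a best-response pair on the new line. For a first leg, the corresponding weight is 1. So $(u',v')$ reveals whether it is a first leg. If it is not, it reveals $\omega$ and $i$, hence $\omega'$ and $(u,v)$. Working backwards, it determines $z_0$.

Now fix $w$, and consider the starts for which $\zeta(w)$ lies on a leg with a given pick $v$. On this set, $z_0\mapsto u$ is injective. It preserves volume on each of finitely many pieces, one per sequence of picks. The event $\zeta(w)\in B$ confines $u$ to a set of volume $w^{-d}\operatorname{vol}(B)$. Sum over the $mn$ picks and divide by $\operatorname{vol}(D)$. ∎

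The two orders in (1) now have separate sources. Single ties cost iterations, which gives the rate. Double ties must be avoided, which limits the accuracy.

**Theorem 4 (Rate from a random start).** *In the setting above, let $\kappa\in(0,1)$ be arbitrary, and let $\delta$ be sufficiently small in terms of $A$ and $\kappa$. For each $1\le T\le1/\sqrt{\kappa\delta}$,*
$$\Pr\Big[\psi(z_T)\le\frac2{\kappa T}\Big]\ge1-C\kappa .$$
*For the largest such $T$, the bound on the gap is at most $4\sqrt{\delta/\kappa}$.*

*Proof.* Put $\epsilon=1/(\kappa T)$. Then $\delta T\le\epsilon$, and $\delta T\le\sqrt{\delta/\kappa}\le\gamma/2$ for small $\delta$. By Lemma 2(b), it suffices to show $\Pr[w_T>\epsilon]\le C\kappa$. We may assume $\epsilon<1$.

For $a\in\{1,2\}$, let $B_a(w)$ be the set of profiles with gap at most $2w$ at which at least $a+2$ strategies have regret at most $6\delta$. We claim that
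$$\operatorname{vol}B_a(w)\le C\delta^aw^{d-a}.\tag{2}$$
Since $\psi$ is piecewise linear with a unique zero $z^*$, we have $\|z-z^*\|\le C\psi(z)$. So $B_a(w)$ lies in a ball of radius $Cw$. At each of its points, fix a best response for each player. Then $a$ further strategies have payoffs within $6\delta$ of these.

One player's payoff differences form an affine map on the affine hull of the opponent's simplex. If this map is not onto, a nontrivial combination of the differences is constant. Regularity makes the constant nonzero, so this case cannot occur for small $\delta$. Hence $a$ independent affine functions are confined to $[-6\delta,6\delta]$. Summing over the finitely many choices of strategies proves (2).

Let $W$ be the set of powers of $1-\delta$ in $[\epsilon,1]$, and let $X_a$ count the $w\in W$ with $\zeta(w)\in B_a(w)$. Lemma 3 and (2) give
$$\mathbb E X_a\le C\sum_{w\in W}(\delta/w)^a\le C\delta^{a-1}\epsilon^{-a}.$$

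Suppose $w_T>\epsilon$, and take $1\le t\le T$ with $z_0,\dots,z_{t-1}$ clean. Let $w$ be the smallest element of $W$ above $w_t$. Then $(1-\delta)w\le w_t\le(1-\delta)w_{t-1}$. So $\zeta(w)$ lies on step $t$, and $z_t$ is reached from it by a step of length at most $\delta$. Also $\psi(\zeta(w))\le w+\delta T\le2w$.

At $z_t$, the two picked strategies have regret at most $\delta$. A third strategy is a best response, because $\theta\le\eta_t<1$. Thus $\zeta(w)\in B_1(w)$. If $z_t$ is not clean, then also $\zeta(w)\in B_2(w)$.

Distinct steps give distinct $w$. So $w_T>\epsilon$ implies that $z_0$ is not clean, or $X_2\ge1$, or $X_1\ge T$. Unclean starts lie in $B_1(1)$. By (2) and Markov's inequality,
$$\Pr[w_T>\epsilon]\le C\Big(\delta+\frac\delta{\epsilon^2}+\frac1{\epsilon T}\Big).$$
Each of the three terms in parentheses is at most $\kappa$. ∎

## 6 Discussion and Future Work

A uniform margin between best responses and other strategies prevents a best response from being overtaken away from equilibrium. This is why Theorem 1 has so short a proof, and why $\kappa^{\inf}$ cannot explain the behavior of AGFP on Rock-Paper-Scissors.

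Theorem 4 applies to that game, with $\kappa$ now measuring a failure probability. It has two limitations. The start must have gap at most $\gamma/2$, which is tiny in large random games, and nothing is claimed after time $1/\sqrt{\kappa\delta}$. Removing these limitations remains open, as does the linear dependence on dimension that MS observed experimentally.
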